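# How Tight Can Rent Bounds and Budgets Be? The Threshold for Envy-Free Rent Division with Random Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gangam, Taherijam and Vazirani give algorithms that find an envy-free (EF) rent division under bounds on room rents and room-specific budgets, or report that none exists. We determine how far this can be strengthened to a guarantee of existence on random instances.

Let the valuations be independent and uniform on $[0,1]$. Fix in advance the total rent $R$, floors $l_j$, ceilings $u_j$ and budgets $b_{ij}$. As the number $n$ of agents grows, a solution exists with probability tending to one if and only if
$$\sum_j e^{nl_j-R}+\frac1n\sum_{i,j}\min\bigl\{1,e^{-2(n\min\{u_j,b_{ij}\}-R)}\bigr\}\longrightarrow0 .$$
When the equal share $R/n$ satisfies every constraint with slack $\omega(1/n)$, we find the probability of existence up to $o(1)$.

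We also prove lower bounds for the fairness objectives. With high probability, every EF allocation has utility spread at least $(\frac32-o(1))\ln n/n$ and leaves some agent at least $(1-o(1))\ln n/n$ below the average utility. Both constants are optimal. After rescaling, all results hold for every atomless distribution on $[0,1]$ with $\Pr(v\ge1-t)=\kappa t+O(t^2)$, $\kappa>0$.

## 1 Introduction

In rent division, $n$ agents share $n$ rooms and a total rent $R$, and no agent should prefer another room at its rent. With quasi-linear utilities and unrestricted rents, this can always be arranged. Gangam, Taherijam and Vazirani [8] add a floor and a ceiling for each room, and a budget for each agent-room pair. Their algorithms either produce an EF allocation within these limits or answer "No solution". They also optimize the minimum utility and the utility spread.

This leaves open which constraints can be promised a solution, and how fair that solution can be. Little can be promised in the worst case: if all agents have the same valuations, EF rents must copy the differences between the rooms. We therefore consider independent, identically distributed valuations as $n\to\infty$. The precise assumption is in Section 3.2; for now, take them uniform on $[0,1]$.

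Our main result, Theorem 3, covers arbitrary floors, ceilings and budgets that are fixed in advance and leave slack $\omega(1/n)$ around the equal share. These $n^2+2n$ constraints matter only through two numbers,
$$\lambda=\sum_j e^{nl_j-R},\qquad \mu=\frac1{2n}\sum_{i,j}e^{-2(n\min\{u_j,b_{ij}\}-R)} .$$
A solution exists with probability $\Phi(\lambda,\mu)+o(1)$, where
$$\Phi(\lambda,\mu)=e^{-\lambda-\mu}+\int_0^{\pi^2/6}\lambda e^{-t}\exp\bigl(-\lambda e^{-t}-\mu e^{2t}\bigr)\,dt. \tag{1}$$
Corollary 1 drops the slack assumption and gives the criterion in the abstract. Theorem 2 gives the limit laws of the unconstrained maximin utility and minimum spread. These limit what any algorithm can achieve under any constraints.

Floors are twice as demanding as ceilings. A common floor must lie about $\ln n/n$ below the equal share, whereas a common ceiling need only lie about $\ln n/(2n)$ above it. Informally, one unwanted room forces a low rent, while a high rent takes two agents who both lack a good alternative.

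The two kinds of constraint also interact. For fixed $\lambda,\mu>0$, there is a positive limiting probability that each can be met alone but not both together. The main step of the proof is an inequality (Lemma 6) that measures this interaction by the constant $\pi^2/6$ of the random assignment problem.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats bounds on room rents and the fairness objectives. Section 5 adds room-specific budgets. The theorem marked † is proved in the appendices.

## 2 Related Work

EF rents are the core prices of the assignment game of Shapley and Shubik [15]. Their description by longest paths is classical; see Aragones [3]. Gal et al. [6] study the maximin solution, and Procaccia, Velez and Yu [14] allow one budget per agent. The constraints studied here are those of [8].

Existence thresholds for envy-freeness without money appear in [7, 11]. With money, Hassidim and Romm [9] show that all core prices of a random assignment game lie within $O(\log^2n/n)$ of each other. For uniform valuations, they also show that the least nonnegative core prices have expected sum $\Theta(\log n)$, which in our terms concerns a common floor. Frieze and Sorkin [5] bound alternating path lengths by $O(\log n/n)$ for uniform costs.

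Wu [16] studies the least envy-eliminating subsidy under i.i.d. valuations. With one item per agent, that quantity corresponds to a common ceiling with no floors, and we claim no novelty for the size of that threshold. Our contribution is the limit law for floors, ceilings and budgets acting together and varying from room to room, and its consequences for fairness.

Several tools come from the random assignment problem.

- We use Aldous's $\zeta(2)$ limit and his essential uniqueness theorem [1, 2].
- The exponential spacings in Lemma 2 go back to Nair, Prabhakar and Sharma [13].
- The proof of Lemma 2 passes to a rooted dual solution, integrates out the slack costs and applies the matrix-tree theorem. Mordant [12] uses this method, and related tree representations appear in [4, 17]. We prove the form that we need.
- Lemma 6 adapts an idea that Janson and Sorkin [10] use for VCG payments: a cost in the optimal solution is nearly uniform below its threshold.

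## 3 Preliminaries

### 3.1 Rent Division Problem

Agent $i$ values room $j$ at $v_{ij}$. An allocation is a bijection $\sigma$ from agents to rooms, together with rents $r_j$ summing to $R$. Agent $i$ has utility $U_i=v_{i\sigma(i)}-r_{\sigma(i)}$. The allocation is EF if $U_i\ge v_{ij}-r_j$ for all $i,j$. In that case $\sigma$ maximizes welfare.

An instance is *solvable* if some EF allocation satisfies $l_j\le r_j\le u_j$ and $r_{\sigma(i)}\le b_{i\sigma(i)}$ for all $i,j$. Absent constraints are given infinite values.

### 3.2 Model

Throughout, the $v_{ij}$ are drawn independently from a fixed atomless distribution on $[0,1]$ with
$$\Pr(v_{ij}\ge1-t)=\kappa t+O(t^2)\quad(t\to0),\qquad\kappa>0 .$$
The uniform distribution has $\kappa=1$. The data $R,l,u,b$ may depend on $n$, but not on the valuations.

The welfare-maximizing assignment $\sigma$ is almost surely unique. Permuting the agents does not change the set of EF rent vectors. Hence $\sigma$ is uniformly distributed and independent of that set.

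We rescale as follows:
$$c_{ij}=\kappa n(1-v_{ij}),\quad x_j=\kappa(nr_j-R),\quad a_j=\kappa(R-nl_j),\quad z_{ij}=\kappa(n\min\{u_j,b_{ij}\}-R).$$
Write $\langle x\rangle$ for the average of a vector. Call $x$ EF if $c_{i\sigma(i)}+x_{\sigma(i)}\le c_{ij}+x_j$ for all $i,j$. The instance is solvable exactly when some EF vector satisfies
$$\langle x\rangle=0,\qquad -a_k\le x_k\le z_k\ \text{ for all }k,\qquad\text{where } z_k=z_{\sigma^{-1}(k)k}.$$

We write $\zeta=\pi^2/6$, $\Rightarrow$ for convergence in law, and "whp" for "with probability tending to one". The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

### 3.3 Weighted Envy Graph

For this subsection, number each agent by her room. Give the arc $(j,k)$ weight $c_{jj}-c_{jk}$. A vector $x$ is EF exactly when $x_k-x_j$ is at least this weight for every arc. No cycle has positive weight.

Let $\Delta(j,k)$ be the largest weight of a simple path from $j$ to $k$, with $\Delta(j,j)=0$. It is the minimum of $x_k-x_j$ over EF vectors, and
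$$\Delta(j,m)+\Delta(m,k)\le\Delta(j,k). \tag{2}$$
For vectors $a$ and $z$, each with at least one finite entry, define
$$p_m=\max_j\,(\Delta(j,m)-a_j),\qquad s_m=\max_k\,(\Delta(m,k)-z_k),$$
$$Z_1=\langle p\rangle,\qquad Z_2=\langle s\rangle,\qquad Z_3=\max_{j,k}\,(\Delta(j,k)-a_j-z_k).$$

**Lemma 1.** The floors alone can be met if and only if $Z_1\le0$. The ceilings alone can be met if and only if $Z_2\le0$. The instance is solvable if and only if $Z_1,Z_2,Z_3\le0$.

*Proof.* By (2), $p$ is the least EF vector above $-a$, and $-s$ is the greatest EF vector below $z$. Adding a constant preserves envy-freeness, which gives the first two claims.

Next, $Z_3\le0$ says that $p\le z$, or equivalently that $p\le-s$. Any solution lies between $p$ and $-s$, so all three conditions are necessary. If they hold, a convex combination of $p$ and $-s$ has average zero and is a solution. ∎

## 4 Limits of envy-free allocation with bounds on room rents

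For $\lambda,\mu>0$, let $\alpha_\lambda$ and $\beta_\mu$ be independent random variables with
$$\Pr(\alpha_\lambda\le t)=\exp(-\lambda e^{-t}),\qquad\Pr(\beta_\mu\le t)=\exp(-\mu e^{-2t}).$$
Without budgets, the vector $z$ is deterministic. The three obstructions of Lemma 1 then have the following joint law.

**Theorem 1.**† Let $a,z\in(-\infty,\infty]^n$ be deterministic, with $\min_ja_j\to\infty$ and $\min_kz_k\to\infty$. Suppose that $\sum_je^{-a_j}\to\lambda$ and $\frac12\sum_ke^{-2z_k}\to\mu$, where $0<\lambda,\mu<\infty$. Then
$$(Z_1,Z_2,Z_3)\Rightarrow(\alpha_\lambda-\zeta,\ \beta_\mu,\ \alpha_\lambda+\beta_\mu).$$

Splitting into the cases $\alpha_\lambda\le0$ and $0<\alpha_\lambda\le\zeta$ shows that the three limits are all nonpositive with probability $\Phi(\lambda,\mu)$, as defined in (1). In particular,
$$e^{-\lambda-\mu}\le\Phi(\lambda,\mu)\le\exp(-e^{-\zeta}\lambda-\mu). \tag{3}$$

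### 4.1 Lower bounds for maximin utility and utility spread

All EF allocations have the same average utility $\bar U$. Among EF allocations with no constraints, let $M_n$ be the largest minimum utility, $S_n$ the least value of $\max_iU_i-\min_iU_i$, and $W_n$ the least value of $\max_jr_j-\min_jr_j$.

**Theorem 2.** In the model of Section 3.2,
$$\kappa n(\bar U-M_n)-\ln n\Rightarrow\alpha_1-\zeta,\qquad \kappa nS_n-\tfrac32\ln n\Rightarrow\alpha_1+\beta_{1/2}.$$
The second limit also holds with $W_n$ in place of $S_n$.

*Proof.* Apply Theorem 1 with $a_j=\ln n$ and $z_k=\frac12\ln n$. The vector $m\mapsto\max_j\Delta(j,m)$ is the least nonnegative EF vector. Hence $Z_1+\ln n$ is the minimum of $\langle x\rangle-\min_jx_j$ over EF vectors.

The entries of that vector lie in $[0,\max\Delta]$, and every EF vector has range at least $\max\Delta$. So the least range is $\max\Delta=Z_3+\frac32\ln n$. This proves the claim for $W_n$.

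Envy-freeness says that $U_i+r_j\ge v_{ij}$, with equality on $\sigma$. This condition is symmetric in agents and rooms. Up to an additive constant, the EF utility vectors are therefore the EF rent vectors of the transposed valuation matrix, which has the same law. ∎

Constraints only shrink the set of allocations. Theorem 2 thus bounds the maximin, leximin and minimum-spread solutions of [8] under all constraints, even ones chosen after seeing the valuations.

## 5 Limits of envy-free allocation with rent bounds and room-specific budgets

For a general instance, put
$$\lambda_n=\sum_je^{-a_j},\qquad\mu_n=\frac1{2n}\sum_{i,j}e^{-2z_{ij}}.$$

**Theorem 3.** If $\min_ja_j\to\infty$ and $\min_{i,j}z_{ij}\to\infty$, then the instance is solvable with probability $\Phi(\lambda_n,\mu_n)+o(1)$.

*Proof.* Passing to a subsequence, assume that $\lambda_n\to\lambda$ and $\mu_n\to\mu$ in $[0,\infty]$.

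**Case 1: both limits are finite and positive.** Since $\sigma$ is uniform, $\frac12\sum_ke^{-2z_k}$ has mean $\mu_n$. Its variance is at most $\mu_n\max_{i,j}e^{-2z_{ij}}+\mu_n^2/(n-1)=o(1)$. Since $\sigma$ is independent of $\Delta$, we may condition on $\sigma$ and apply Theorem 1 and Lemma 1.

The limit of $Z_1$ needs no assumption on the ceilings, because $Z_1$ does not involve them. Likewise, the limit of $Z_2$ needs no assumption on the floors.

**Case 2: one limit is infinite.** If $\lambda=\infty$, relax all floors equally until $\lambda_n$ equals a constant $L$. The relaxed floors can be met with probability tending to $\exp(-e^{-\zeta}L)$. Letting $L\to\infty$ shows that the probability of solvability tends to zero. By (3), so does $\Phi(\lambda_n,\mu_n)$. The case $\mu=\infty$ is the same, using $Z_2$.

**Case 3: both limits are finite and at least one is zero.** For the upper bound, discard the constraints whose parameter tends to zero. For the lower bound, tighten them, replacing $a_j$ by $\min\{a_j,\ln(n/\varepsilon)\}$ or $z_{ij}$ by $\min\{z_{ij},\frac12\ln(n/\varepsilon)\}$. Apply Case 1 and let $\varepsilon\to0$. Both bounds equal $\Phi(\lambda,\mu)$. ∎

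**Corollary 1.** For arbitrary constraints fixed in advance, the instance is solvable whp if and only if
$$\Theta_n:=\sum_je^{-a_j}+\frac1n\sum_{i,j}\min\{1,e^{-2z_{ij}}\}\longrightarrow0 .$$

*Proof.* Consider the following condition.

(∗) $\min_ja_j\to\infty$, and for each fixed $M$ only $o(n)$ pairs have $z_{ij}\le M$.

Clearly $\Theta_n\to0$ implies (∗). We show that solvability whp does too.

Let $A_j=\langle\Delta(j,\cdot)\rangle$ and $B_k=\langle\Delta(\cdot,k)\rangle$. By Lemma 1, solvability requires $A_j\le a_j$ and $B_k\le z_k$. By Lemmas 3 and 5 below, $\Pr(A_j>M)$ and $\Pr(B_k>M)$ are bounded away from zero for fixed $M$ and large $n$. The first bound forces $\min_ja_j\to\infty$.

If $\varepsilon n$ pairs have $z_{ij}\le M$, the second moment method shows that $\sigma$ uses one of them with probability at least $\varepsilon/(1+2\varepsilon)$. As $\sigma$ is independent of the $B_k$, solvability then fails with probability bounded away from zero. This proves (∗).

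Now assume (∗). Choose $M=M(n)\to\infty$ so slowly that only $o(n)$ pairs have $z_{ij}\le M$. Whp $\sigma$ avoids these pairs. Setting their $z_{ij}$ to $\infty$ therefore changes both $\Theta_n$ and the probability of solvability by $o(1)$. Theorem 3 and (3) finish the proof. ∎

**Example 1.** Take uniform valuations, no budgets, and the common bounds
$$l_j=\frac Rn-\frac{\ln n+s}{n},\qquad u_j=\frac Rn+\frac{\frac12\ln n+t}{n}.$$
A solution exists with limiting probability $\Phi(e^{-s},\frac12e^{-2t})$. Floors and ceilings can each be met separately with the strictly larger limiting probability $\exp(-e^{-s-\zeta}-\frac12e^{-2t})$.

Alternatively, suppose there are no rent bounds, and each agent has budget $R/n+(\frac12\ln h+t)/n$ on just $h$ rooms, where $h\to\infty$. The limiting probability is then $\exp(-\frac12e^{-2t})$, however those rooms are chosen in advance.

## Appendix A: The Exponential Model

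In both appendices, the $c_{ij}$ are independent exponentials of mean $n$. Lemma 5 transfers the conclusions to the model of Section 3.2.

Let $C=\frac1n\sum_ic_{i\sigma(i)}$. We use two theorems of Aldous.

- **(A1)** $C\to\zeta$ in probability, and $\mathbb EC\to\zeta$ [1, 2].
- **(A2)** For each $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. If permutations $\pi_n$, depending on the costs, differ from $\sigma$ in at least $\delta n$ places in expectation, then $\liminf\mathbb E\frac1n\sum_ic_{i\pi_n(i)}\ge\zeta+\varepsilon$ [2, Theorem 4].

A *dual* is a pair $(x,y)$ with $y_i-x_k\le c_{ik}$ for all $i,k$, and equality on $\sigma$. Its first component is an EF vector. Pairs $(i,k)$ with equality are called *tight*. Define
$$A_j=\langle\Delta(j,\cdot)\rangle,\qquad B_k=\langle\Delta(\cdot,k)\rangle,\qquad V_j=A_j+C,\qquad X_{jk}=\Delta(j,k)-V_j .$$
The *dual rooted at $j$* is the one with $x_k-x_j=\Delta(j,k)$ for all $k$ and $\langle y\rangle=0$. Since $C=\langle y\rangle-\langle x\rangle$, it has $x_j=-V_j$ and $x_k=X_{jk}$.

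### A.1 The law of a rooted dual

Let $E_1,\dots,E_n,E_1',\dots,E_{n-1}'$ be independent exponentials of mean one. Put $E_0=0$ and $T_k=E_k+E_k'$. Define
$$N(\tau)=\#\{0\le i<n:E_i\le\tau\},\qquad g(\tau)=\int_\tau^\infty\Bigl(\frac n{N(t)}-1\Bigr)dt,\qquad f(\tau)=g(\tau)-\tau .$$

**Lemma 2.** The dual rooted at $j$ has the following joint law.

- The $y_i$ are $f(E_0),\dots,f(E_{n-1})$, in random order.
- The $x_k$ for $k\ne j$ are $f(T_1),\dots,f(T_{n-1})$, and $x_j=f(E_n)$.
- The occupant of room $j$ has $y$-value $f(E_*)$, where $E_*$ is uniform among those of $E_0,\dots,E_{n-1}$ that are less than $E_n$.

*Proof.* **Tree certificates.** Delete column $j$. A *certificate* consists of numbers $y_i$ and $x_k$ ($k\neq j$), up to a common shift, with $y_i-x_k\le c_{ik}$. We require that each room has exactly two tight agents, and that these $n-1$ pairs form a spanning tree on the agents.

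The rooted dual gives a certificate. Its tight bipartite graph is connected, and almost surely acyclic, so it has $2n-1$ edges. Each room $k\ne j$ is tight to its own occupant and to the occupant of its predecessor on a longest path from $j$. These rooms therefore have degree two, and $j$ is a leaf.

Conversely, take a certificate and restore column $j$. Set $x_j=\max_i(y_i-c_{ij})$ and give room $j$ to the maximizing agent. Root the tree at her, and give every other agent the room joining her to her parent. This allocation is EF, and every room is reached from $j$ along tight arcs. Hence $x_k-x_j=\Delta(j,k)$. So the certificate is almost surely unique, and it does not depend on column $j$.

**Density.** For a fixed tree, the tight costs are a unimodular linear function of the certificate. Integrating out the other costs shows that the density of the certificate is proportional to
$$\exp\Bigl(-\frac1n\sum_i\sum_{k\ne j}(y_i-x_k)^+\Bigr)$$
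times the number of trees in which each room $k$ joins two agents with $y_i>x_k$.

To count these trees, sort the agents by decreasing $y$ and the rooms by decreasing $x$. Let $d_k$ be the number of agents above the $k$-th room. For $2\le q\le n$, put $h_q=e_1+\dots+e_{q-1}-(q-1)e_q$. The Laplacian of the clique on the first $d$ agents has $h_q$ as an eigenvector, with eigenvalue $d$ if $q\le d$ and $0$ otherwise. By the matrix-tree theorem, the count is the coefficient of $t_1\cdots t_{n-1}$ in
$$\frac1n\prod_{q=2}^n\ \sum_{k:\,d_k\ge q}d_kt_k .$$
This coefficient is $\frac1n\prod_kd_k(d_k-k)^+$.

**A Markov chain.** Sweep a level downward from $\max_iy_i$. Let $(q,m)$ count the agents and rooms passed, starting from $(1,0)$. Consider the chain in which $q$ increases at rate $q(n-q)/n$ and $m$ increases at rate $q(q-1-m)/n$.

Its total rate $q(n-1-m)/n$ produces the exponential factor above. Its room jumps produce the factors $d_k(d_k-k)$, and the product of its agent jump rates is constant. The sweep therefore has the law of this chain.

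Now measure time by $\tau=\frac1n\sum_i(y_i-\text{level})^+$. The two rates become $n-q$ and $q-1-m$. These describe $n-1$ independent particles, each making an agent jump at time $E_k$ and a room jump at time $T_k$. The level has derivative $-n/N(\tau)$, and it equals $-\tau$ for large $\tau$ because $\langle y\rangle=0$. So the level is $f(\tau)$.

Finally, given the certificate, $\max_i(y_i-c_{ij})<f(\tau)$ has probability $e^{-\tau}$. By memorylessness, the maximizer is uniform among the agents with $y_i>x_j$. ∎

Below, the *logistic* law is the symmetric law with upper tail $1/(1+e^t)$.

**Lemma 3.**

(a) A rooted dual has $\mathbb E\langle x^4\rangle+\mathbb E\langle y^4\rangle=O(1)$, and whp all its coordinates are $O(\log n)$. In particular, $\mathbb E\frac1n\sum_ic_{i\sigma(i)}^4=O(1)$.

(b) We have $\Pr(V_j>t\mid (X_{jk})_{k\ne j})\le e^{-t}$, and $V_j$ converges in law to the logistic law.

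(c) For $k\ne j$ and $t\ge0$,
$$\Pr(X_{jk}>t)\le\tfrac12e^{-2t}(1+e^{-t}+3/n).$$
For $z$ as in Theorem 1, let $H_j=\max_{k\ne j}(X_{jk}-z_k)$. Then $H_j\Rightarrow\beta_\mu$ and $\mathbb Ee^{H_j}\to\mathbb Ee^{\beta_\mu}<\infty$, uniformly in $j$.

(d) We have $B_k=O_P(1)$. The pair $(\Delta(1,3)-B_3,\ \Delta(2,3)-B_3)$ converges in law to two independent logistic variables. As $n,t\to\infty$ with $t\le\frac23\ln n$,
$$\Pr(B_k>t,\ C\le3)\ge(1-o(1))\tfrac12e^{-2t}.$$

*Proof.* We first establish two estimates. Let $f_\infty(\tau)=-\ln(e^\tau-1)$. Then
$$\sup_{\tau\ge n^{-3/4}}|f(\tau)-f_\infty(\tau)|=o_P(1). \tag{4}$$
To see this, put $q=1-e^{-t}$, so that $N(t)-1\sim\mathrm{Bin}(n-1,q)$. When $nq\ge1$, we have $\mathbb E(N-nq)^2\le2nq(1-q)$ and $\mathbb EN^{-2}\le2/(nq)^2$. Cauchy–Schwarz gives
$$\mathbb E\,|n/N(t)-1/q|\le2n^{-1/2}e^{-t/2}q^{-3/2}.$$
The integral of this bound over $t\ge n^{-3/4}$ is $O(n^{-1/8})$, which proves (4).

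For the second estimate, take a stopping time $\tau$ of the particle system with $N(\tau)=d$. Given the past, $g(\tau)$ is distributed as $\sum_{q=d}^{n-1}\xi_q/q$, with independent unit exponentials $\xi_q$. This is the law of the $d$-th largest of $n-1$ unit exponentials. So for $t\ge0$,
$$\Pr(g(\tau)>t\mid N(\tau)=d)=\Pr(Y\ge d),\qquad Y\sim\mathrm{Bin}(n-1,e^{-t}). \tag{5}$$

*Part (b).* Here $V_j=-f(E_n)\le E_n$, and $E_n$ is independent of the $f(T_k)$. Also, $-f_\infty(E_n)$ is logistic. Apply (4).

*Part (c).* We have $X_{jk}\le g(T_k)$ and $N(T_k)=2+\#\{1\le m<n:m\neq k,\ E_m<T_k\}$. Moreover,
$$\Pr(1-e^{-T_k}<q)=q+(1-q)\ln(1-q)\le\tfrac12(q^2+q^3).$$
For $2\le h\le n-1$, the event $N(T_k)\le h$ says that $1-e^{-T_k}$ lies below the $(h-1)$-th smallest of $n-2$ independent uniform variables. The second and third moments of that order statistic give
$$\Pr(N(T_k)\le h)\le\frac{h(h-1)}{2n(n-1)}\Bigl(1+\frac{h+1}{n+1}\Bigr).$$
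This also holds for $h\le1$. Averaging over $h=Y$, as in (5), gives the tail bound.

Whp all $T_k\ge n^{-3/4}$. By (4), we may then replace the $f(T_k)$ by the independent variables $f_\infty(T_k)$. Their tail is $(1+o(1))\frac12e^{-2t}$ as $t\to\infty$, so $H_j\Rightarrow\beta_\mu$. The tail bound gives $\Pr(H_j>t)=O(e^{-2t})$, so $e^{H_j}$ is uniformly integrable. The argument allows $j$ to vary with $n$.

*Part (a).* We have $-\tau\le f(\tau)\le g(\tau)$. By (5), the expected number of $i<n$ with $g(E_i)>t$ is $\mathbb EY\le ne^{-t}$. The variables $f(T_k)$ are covered by (c), and $f(E_n)\le f(E_0)$. Together with the tails of $E_i$ and $T_k$, these bounds give (a).

*Part (d).* Apply Lemma 2 to the transposed matrix, rooted at agent $1$, and let $k=\sigma(1)$. Transposition replaces a dual $(x,y)$ by $(-y,-x)$. The resulting dual thus minimizes every $y_1-y_i$, and hence every $x_k-x_m$. It has $\langle x\rangle=0$.

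Consequently $B_k=-f(E_*)$, and the $n$ numbers $\Delta(m,k)-B_k$ are $f(E_0),\dots,f(E_{n-1})$. Since $\sigma$ is independent of $(\Delta,C)$, column symmetry gives the same description for any fixed $k$.

By (4), the empirical law of the $f(E_i)$ tends to the logistic law. Exchangeability then gives the claim about the pair. Both $E_*$ and $1/E_*$ are $O_P(1)$, so $B_k=O_P(1)$.

For the tail, fix $\varepsilon>0$ and condition on the $n-1$ particles. The event $E_*=E_m$ has conditional probability $\int_{E_m}^\infty e^{-\tau}N(\tau)^{-1}d\tau\ge e^{-E_m}/n$. So $E_*>t+\varepsilon$ has conditional probability at least
$$\frac1n\sum_{m=1}^{n-1}e^{-E_m}\mathbf 1\{E_m>t+\varepsilon\}.$$
This sum has mean $(1-\frac1n)\frac12e^{-2(t+\varepsilon)}$. Its variance is at most $e^{-3t}/n=o(e^{-4t})$, so it is concentrated around its mean.

By (4) and (A1), whp the particles also satisfy $g(t)\le\varepsilon$ and $-\frac1n\sum_mf(T_m)\le2$. In that case $E_*>t+\varepsilon$ implies $B_k>t$. Moreover, $C\le2+E_n/n\le3$ except with conditional probability $e^{-n}$. Let $\varepsilon\to0$. ∎

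### A.2 Nearly optimal reassignments

A *$(j,k)$-map* sends agents to rooms, leaving $j$ empty, using $k$ twice and using every other room once. A $(j,j)$-map is a permutation. Write $c(\pi)=\sum_ic_{i\pi(i)}$, and use the same notation for other matrices.

Relative to $\sigma$, a $(j,k)$-map consists of a simple path from $j$ to $k$ together with some cycles. Therefore
$$\Delta(j,k)=c(\sigma)-\min_{(j,k)\text{-maps }\pi}c(\pi). \tag{6}$$
Fix the dual $(x,y)$ rooted at room $1$, and put $\rho_{ik}=c_{ik}+x_k-y_i\ge0$.

**Lemma 4.** Fix $\varepsilon>0$. Whp the following hold for all $j,k$.

1. Every optimal $(j,k)$-map has $\rho(\pi)=O(\log^2n)$.
2. Every $(j,k)$-map with $\rho(\pi)\le n^{1/3}$ differs from $\sigma$ on at most $\varepsilon n$ agents.

In particular, the largest number $\Gamma$ of arcs on a simple path attaining some $\Delta(j,k)$ is $o_P(n)$.

*Proof.* The first claim is the expansion argument of [9]. Call an entry cheap if it is at most $20\ln n$. Whp every set of $h\le n/3$ agents has cheap entries in more than $2h$ rooms, and the same holds with the roles exchanged. Indeed, the failure probability is at most $2\sum_{h\ge1}n^{3h-20h/3}$.

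Growing sets forward from $j$ and backward from $k$ now gives a path of $O(\log n)$ arcs, each of weight at least $-20\ln n$. An optimal map therefore has $\rho(\pi)=x_k-x_j-\Delta(j,k)=O(\log^2n)$.

For the second claim, whp every $\lfloor\varepsilon n/8\rfloor$ agents and $\lfloor\varepsilon n/8\rfloor$ rooms are joined by an entry at most $\ln n$. Here the failure probability is at most $4^ne^{-\Omega(n\log n)}$.

Suppose $\pi$ violates the claim. If its cycles move at least $\varepsilon n/2$ agents, keep only those cycles. Otherwise its path has at least $\varepsilon n/2$ arcs. In that case, close a cycle by an entry at most $\ln n$ from the last $\lfloor\varepsilon n/8\rfloor$ vertices of the path to the first $\lfloor\varepsilon n/8\rfloor$.

Either way, some permutation moves at least $\varepsilon n/4$ agents and costs at most $c(\sigma)+2n^{1/3}$. Choose such a permutation when one exists, and $\sigma$ otherwise. By (A1) and (A2), the probability that one exists tends to zero. ∎

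**Lemma 5.** The costs $c'$ of Section 3.2 can be coupled with $c$ so that $\max_{j,k}|\Delta'(j,k)-\Delta(j,k)|=o_P(1)$.

*Proof.* The quantile coupling gives $c'_{ik}=n\psi(c_{ik}/n)$, where $\psi$ is bounded and nondecreasing and $\psi(t)=t+O(t^2)$. So for some constant $K$, the matrix $e=c'-c$ satisfies
$$|e_{ik}|\le\frac Kn(\rho_{ik}^2+x_k^2+y_i^2). \tag{7}$$
Put $\rho'=\rho+e$, and work on the whp events of Lemmas 3(a) and 4. Let $\pi$ and $\pi'$ be optimal $(j,k)$-maps for $c$ and $c'$ respectively. By (7), $\rho'(\pi')\le\rho'(\pi)=O(\log^2n)$.

An entry with $\rho_{im}\le n/(2K)$ has $\rho'_{im}\ge\rho_{im}/2-O(\log^2n/n)$. Every other entry has $\rho'_{im}=\Omega(n)$, by monotonicity of $\psi$. Thus $\pi'$ uses only entries of the first kind, and $\rho(\pi')=O(\log^2n)$.

By Lemma 4, both maps differ from $\sigma$ on at most $\varepsilon n$ agents. Sum (7) over those agents, and apply Cauchy–Schwarz and Lemma 3(a). This gives
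$$|e(\pi)-e(\sigma)|+|e(\pi')-e(\sigma)|\le o(1)+\sqrt\varepsilon\,O_P(1),$$
uniformly in $j$ and $k$, including $j=k$. As $\varepsilon$ is arbitrary, all the optimal costs shift by the same amount $e(\sigma)$, up to $o_P(1)$. This shift cancels in (6). ∎

## Appendix B: Omitted Proofs

### B.1 The interaction between floors and ceilings

By (2), $p_m+s_m\le Z_3$ for every room $m$, so $Z_3\ge Z_1+Z_2$. The next lemma improves this inequality by $\zeta$.

**Lemma 6.** Let $a,z\in(-\infty,\infty]^n$ be deterministic, each with a finite entry. Suppose that for each fixed $M$, only $o(n)$ rooms have $z_m\le M$. Then for all fixed $t$ and $\varepsilon>0$,
$$\Pr(Z_3<Z_1+Z_2+\zeta-\varepsilon,\ \ Z_2\ge-t)\to0 .$$

*Proof.* Number each agent by her room. Put $\delta_m=Z_3-p_m-s_m\ge0$ and $D=\langle\delta\rangle=Z_3-Z_1-Z_2$. We compare $\delta_m$ with $c_{mm}$, using the test function
$$\varphi=\min\{1,(\zeta-D)^+\}\cdot\min\{1,(Z_2+t+1)^+\}.$$

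Condition on all entries except $w=c_{mm}$. The identity assignment is optimal for $w$ in an interval with left endpoint $0$. On this interval, $w$ has density proportional to $e^{-w/n}$. The definition of $\Delta$ by simple paths shows the following.

- Each $Z_i$ is convex, nondecreasing and piecewise linear in $w$. The slope of $Z_3$ is $0$ or $1$.
- The value $p_m$ does not depend on $w$.
- We have $s_m=\max\{-z_m,\ w+s_m^\circ\}$, where $s_m^\circ$ does not depend on $w$.

Fix $M>0$ and $\eta\in(0,1)$. Call room $m$ *good* if

1. $w\le M$;
2. the right derivative of $Z_1+Z_2+Z_3$ in $w$ is at most $\eta$; and
3. $s_m^\circ>-z_m$.

By convexity, the good values of $w$ form an interval from $0$ to some $\theta\le M$, possibly empty. On it, $Z_3$ is constant and $s_m=w+s_m^\circ$. So $\delta_m$ has slope $-1$ there, and being nonnegative, it satisfies $\delta_m\ge\theta-w$.

On the same interval, $\varphi$ varies by at most $2\eta M$, and the density varies by a factor of at most $e^{M/n}$. The substitution $w\mapsto\theta-w$ therefore gives
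$$\mathbb E[\delta_m\varphi]\ \ge\ \mathbb E[c_{mm}\varphi\,\mathbf 1\{m\text{ good}\}]-2\eta M^2-M^2/n. \tag{8}$$

We now bound the contribution of the other rooms to $\mathbb E[C\varphi]$.

- Rooms that violate condition 1 contribute $O(M^{-3})$, by Lemma 3(a).
- Each $Z_i$ is a shifted longest-path weight or an average of such weights. Almost surely, its partial derivatives in $c_{11},\dots,c_{nn}$ therefore sum to at most $\Gamma$. So at most $3\Gamma/\eta=o_P(n)$ rooms violate condition 2.
- By (2), $s_m\ge\Delta(m,k)+s_k$ for every $k$, and hence $s_m\ge A_m+Z_2$. Suppose that $\varphi>0$, condition 1 holds and condition 3 fails. Then $s_m\le M-z_m$, so $A_m\le M+t+1-z_m$. Since $A_m=O_P(1)$ by Lemma 3(b), this happens for $o(n)$ rooms in expectation.

Averaging (8) over $m$ yields
$$\mathbb E[D\varphi]\ge\mathbb E[C\varphi]-O(M^{-3})-2\eta M^2-o(1).$$
Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. By (A1), $\limsup\mathbb E[(\zeta-D)\varphi]\le0$. The integrand is nonnegative, and it is at least $\varepsilon\min\{1,\varepsilon\}$ on the event in the lemma. ∎

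### B.2 Proof of Theorem 1

Each $Z_i$ is 1-Lipschitz in $\Delta$ for the maximum norm. By Lemma 5, it therefore suffices to treat exponential costs.

For sets $J$ and $K$ of rooms, define
$$\alpha(J)=\max_{j\in J}(V_j-a_j),\qquad\beta(K)=\max_{k\in K}(B_k-z_k).$$
Write $\hat\alpha$ and $\hat\beta$ for the maxima over all rooms. An average of maxima is at least the maximum of the averages, so
$$Z_1\ge\hat\alpha-C,\qquad Z_2\ge\hat\beta. \tag{9}$$
We find the joint law of $(\hat\alpha,\hat\beta)$, and then show that $Z_3\le\hat\alpha+\hat\beta+o_P(1)$. Lemma 6 will then force asymptotic equality in (9).

**Step 1: $V_1$ and $V_2$ are asymptotically independent.** Let $j\in\{1,2\}$. Apply Lemma 6 with $a_j=0$, $z_3=0$ and all other entries infinite. Since $B_3=O_P(1)$, we get
$$\Delta(j,3)-B_3\ge A_j+\zeta-o_P(1)=V_j-o_P(1).$$
By Lemma 3, both $\Delta(j,3)-B_3$ and $V_j$ converge to the logistic law. The difference of their arctangents thus has vanishing mean and vanishing negative part. Hence $\Delta(j,3)-B_3=V_j+o_P(1)$, and Lemma 3(d) gives the claim.

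**Step 2: $\hat\beta\Rightarrow\beta_\mu$.** Fix $t$ and a positive integer $L$. Partition the rooms deterministically into $L$ blocks $K$, each with $\frac12\sum_{k\in K}e^{-2z_k}\to\mu/L$. This is possible because the largest term tends to zero. Put $H(K)=\max_{k\in K\setminus\{1\}}(X_{1k}-z_k)$. By Lemma 3(c), $H(K)\Rightarrow\beta_{\mu/L}$.

Apply Lemma 6 with the single floor $a_1=0$ and only the ceilings in $K$. For these constraints, $Z_1=V_1-C$, $Z_2\ge\beta(K)$, and whp $Z_3=V_1+H(K)$. Since the limit law of $H(K)$ is continuous, we obtain
$$\Pr(\beta(K)>t\ge H(K))\to0. \tag{10}$$

For the other direction, define
$$Q=\mathbf 1\{C\le3\}\cdot\#\{k\in K\setminus\{1\}:B_k>z_k+t\},\qquad Q'=\#\{k\in K\setminus\{1\}:X_{1k}>z_k+t-3\}.$$
Averaging (2) over $m$ gives $B_k\le X_{1k}+C$, so $Q\le Q'$.

Rooms with $z_k+t>\frac23\ln n$ contribute $o(1)$ to $\sum_ke^{-2z_k}$. So Lemma 3(d) gives $\mathbb EQ\ge\mu e^{-2t}/L-o(1)$. With $\nu=\mu e^{6-2t}/L$, Lemma 3(c) gives
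$$\mathbb E(Q'-1)^+=\mathbb EQ'-\Pr(Q'\ge1)\le\nu-(1-e^{-\nu})+o(1)\le\nu^2+o(1).$$
Therefore
$$\Pr(\beta(K)>t)\ \ge\ \mathbb EQ-\mathbb E(Q'-1)^+\ \ge\ \Pr(H(K)>t)-\nu^2-o(1).$$
With (10), this shows that the events $\beta(K)>t$ and $H(K)>t$ differ with probability at most $\nu^2+o(1)$. Summing over the blocks, the events $\hat\beta>t$ and $H_1>t$ differ with probability at most $O(1/L)+o(1)$. Let $L\to\infty$ and use Lemma 3(c).

**Step 3: the floors are asymptotically independent of the ceilings.** Let $J$ be deterministic, with $\sum_{j\in J}e^{-a_j}\to\lambda'>0$. We show that
$$(\alpha(J),\hat\beta)\Rightarrow(\alpha_{\lambda'},\beta_\mu).$$

Write $c_{ij}=\gamma_j+\tilde c_{ij}$, where $\gamma_j$ is the minimum of column $j$. The $\gamma_j$ are independent unit exponentials, independent of $\tilde c$. Since $\Delta(j,k)=\tilde\Delta(j,k)+\gamma_j-\gamma_k$ and $C=\tilde C+\langle\gamma\rangle$,
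$$V_j=\tilde V_j+\gamma_j,\qquad B_k=\tilde B_k-\gamma_k+\langle\gamma\rangle .$$

Fix $t$. For $j\in J$, let
$$q_j=\Pr(V_j>t+a_j\mid\tilde c)=\min\{1,e^{\tilde V_j-t-a_j}\},$$
and put $q_j=0$ outside $J$. For fixed $M$ and large $n$, each $j\in J$ has
$$q_j\ge q_j':=e^{M-t-a_j}\Pr(V_j>M\mid\tilde c).$$
By Step 1 and exchangeability, $\sum_{j\in J}e^{-a_j}\mathbf 1\{V_j>M\}\to\lambda'/(1+e^M)$ in mean square. The same holds for its conditional expectation given $\tilde c$. Hence
$$\sum_{j\in J}q_j'\to\lambda'e^{-t}\frac{e^M}{1+e^M}$$
in mean square. Also $\max_jq_j'\to0$, and Lemma 3(b) gives $\mathbb E\sum_jq_j\le\lambda'e^{-t}+o(1)$. Letting $M\to\infty$, we conclude that
$$\sum_jq_j=\lambda'e^{-t}+o_P(1),\qquad\max_jq_j=o_P(1). \tag{11}$$

Let $\beta'=\max_k(\tilde B_k-\gamma_k+1-z_k)$, so that $\beta'=\hat\beta+o_P(1)$. Given $\tilde c$, the event $\beta'\le t'$ imposes a lower bound on each $\gamma_k$. Let $\omega_k$ be the conditional probability that this bound is met. The event $\alpha(J)\le t$ imposes upper bounds on the $\gamma_k$. Thus
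$$\Pr(\alpha(J)\le t,\ \beta'\le t'\mid\tilde c)=\prod_k(\omega_k-q_k)^+ .$$
By telescoping, this product differs from $\prod_k\omega_k(1-q_k)$ by at most
$$\sum_kq_k(1-\omega_k)\prod_{m<k}\omega_m\le\max_kq_k .$$
By (11), it therefore equals $\exp(-\lambda'e^{-t})\Pr(\beta'\le t'\mid\tilde c)+o_P(1)$. Take expectations and use Step 2.

**Step 4: $Z_3\le\hat\alpha+\hat\beta+o_P(1)$.** Partition the rooms deterministically into $L$ blocks $J$, each with $\sum_{j\in J}e^{-a_j}\to\lambda/L$. Let $Z_3(J)$ be the value of $Z_3$ when only the floors in $J$ are kept. Apart from the terms with $j=k$, which tend to $-\infty$, it equals $\max_{j\in J}(V_j-a_j+H_j)$. So for fixed $t$, parts (b) and (c) of Lemma 3 give
$$\Pr(Z_3(J)>t)\le\frac\lambda L\,\mathbb Ee^{\beta_\mu-t}+o(1).$$

By Step 2 and (9), $Z_2$ is bounded below in probability. Lemma 6 and (9), applied to the floors in $J$, thus give $Z_3(J)\ge\alpha(J)+\hat\beta-o_P(1)$. By Step 3, $\alpha(J)+\hat\beta$ has a continuous limit law, and
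$$\Pr(\alpha(J)+\hat\beta>t)\to\mathbb E\bigl[1-\exp(-\lambda e^{\beta_\mu-t}/L)\bigr].$$
Subtracting the two probabilities and summing over the blocks yields
$$\limsup\Pr(Z_3>t\ge\hat\alpha+\hat\beta)\le\lambda\,\mathbb Ee^{\beta_\mu-t}-L\,\mathbb E\bigl[1-\exp(-\lambda e^{\beta_\mu-t}/L)\bigr].$$
By dominated convergence, the right side tends to zero as $L\to\infty$. This holds for every $t$, and $\hat\alpha+\hat\beta=O_P(1)$, so the claim follows.

**Conclusion.** Combining (9), Lemma 6 and Step 4 gives
$$\hat\alpha+\hat\beta-o_P(1)\ \le\ Z_1+Z_2+\zeta\ \le\ Z_3+o_P(1)\ \le\ \hat\alpha+\hat\beta+o_P(1).$$
Both inequalities in (9) are therefore tight up to $o_P(1)$, and
$$(Z_1,Z_2,Z_3)=(\hat\alpha-\zeta,\ \hat\beta,\ \hat\alpha+\hat\beta)+o_P(1).$$
Step 3, with $J$ the set of all rooms, completes the proof. ∎
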